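# A stability classification of conjugate gradient variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rearrangements of the conjugate gradient method that agree in exact arithmetic can differ greatly in finite precision, and they have so far been analyzed one at a time. We classify all variants with a fixed loop body, update weights that are Laurent polynomials in the CG coefficients, and stored quantities that have a fixed meaning in terms of the current residual and search direction. Each has an *index* $d\in\{0,1,2,\dots,\infty\}$, computable from the program. The errors in the stored quantities and in Greenbaum's two conditions are at most the local error, times a polynomial factor, times the $d$th power of the residual reduction. This holds while the coefficients stay in a prescribed range and the bound is at most one. For the stored quantities, no smaller exponent is valid under small worst-case perturbations. Within this class, a pipelined variant of index zero needs two matrix-vector products per iteration. The predict-and-recompute variants have index zero without a preconditioner and index one with it, and we give a preconditioned pipelined variant of index zero.

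**Key words.** conjugate gradient, rounding error analysis, pipelining, matrix products

**AMS subject classifications.** 65F10, 65G50, 65Y05

## 1. Introduction and background

The conjugate gradient method (CG) [14] solves $\mathbf A\mathbf x=\mathbf b$, with $\mathbf A\in\mathbb R^{n\times n}$ symmetric positive definite, by setting $\mathbf p_0=\mathbf r_0=\mathbf b-\mathbf A\mathbf x_0$ and repeating
$$\mathbf r_{k+1}=\mathbf r_k-\alpha_k\mathbf A\mathbf p_k,\qquad \mathbf p_{k+1}=\mathbf r_{k+1}+\beta_{k+1}\mathbf p_k. \tag{1}$$
Here $\alpha_k=\|\mathbf r_k\|^2/\langle\mathbf p_k,\mathbf A\mathbf p_k\rangle$, $\beta_{k+1}=\|\mathbf r_{k+1}\|^2/\|\mathbf r_k\|^2$, and $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf p_k$. We call the literal implementation HS-CG. Its operations must wait for one another, which is costly on parallel machines. This has led to many equivalent variants, including M-CG [17], CG-CG [6], the pipelined GV-CG [10], and the predict-and-recompute variants PR-CG, pipe-PR-CG and pipe-M-CG of Chen and Carson [5].

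Convergence in finite precision is usually explained by the theory of Greenbaum [11], which builds on Paige [19]. It compares a computed run with exact CG for a matrix whose eigenvalues cluster about those of $\mathbf A$. Put $\mathbf q_j=(-1)^j\mathbf r_j/\|\mathbf r_j\|$, $a_j=1/\alpha_j+\beta_j/\alpha_{j-1}$ and $b_j=\|\mathbf r_{j+1}\|/(\alpha_j\|\mathbf r_j\|)$. The theory assumes that, for a small $\delta$,
$$\|\mathbf A\mathbf q_j-b_j\mathbf q_{j+1}-a_j\mathbf q_j-b_{j-1}\mathbf q_{j-1}\|\le\delta\|\mathbf A\|,\qquad |b_j\langle\mathbf q_{j+1},\mathbf q_j\rangle|\le\delta\|\mathbf A\|. \tag{2}$$

Existing analyses treat individual algorithms: HS-CG in [22, 23], three-term recurrences in [13], and pipelined recurrences in [4, 7]. Closest to our work are [5, 12], which express the first error in (2) through rounding errors for several variants but leave (2) unproved. Chen and Carson also propose generating variants by machine and checking them automatically, in order to learn which properties a good variant must have. Krylov methods have been derived mechanically [9], and finite programs have been searched numerically for instability [18]. We know of no earlier criterion that decides how a CG variant behaves over arbitrarily many iterations.

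In this paper we give such a criterion for the class defined in Section 2. Its basis is a rigidity property. Either errors can outgrow every power of the residual reduction, or their propagation can be made triangular, with each nonzero diagonal entry of the form $c\beta^e$, where $|c|\le1$ and $e$ is an integer.

We make three contributions. First, we show that these *multipliers* determine a computable integer index, which is the exact worst-case growth exponent of the errors in the stored quantities (Theorem 1). In particular, variants of index zero satisfy (2) with a tolerance independent of the residual reduction, provided their coefficients stay in range. Second, we compute the indices in Table 1. They show that preconditioning changes the class of the predict-and-recompute variants, and that recomputation can itself destroy stability. Third, we prove that no pipelined variant in the class attains index zero with one matrix-vector product per iteration (Theorem 5).

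| variant | vector multipliers | scalar multipliers | index | preconditioned index |
|---|---|---|---|---|
| HS-CG | none | $\beta$ | 0 | 0 |
| CG-CG | $\beta$ | $\pm\beta,\ \beta^2$ | 0 | 0 |
| M-CG | none | $\pm\beta$ | 0 | 1 |
| PR-CG | none | $\beta$ | 0 | 1 |
| pipe-M-CG | $\beta$ | $\pm\beta$ | 0 | 1 |
| pipe-PR-CG | $\beta$ | $\beta$ | 0 | 1 |
| GV-CG | $1,\ \beta$ | $\pm\beta,\ \beta^2$ | 1 | 1 |
| PR-CG, $\Vert\mathbf r_k\Vert^2$ not recomputed | none | $1,\ \beta$ | 2 | 2 |
| recomputing variant of Section 4.3 | $\beta$ | not monomial | $\infty$ | $\infty$ |

*Table 1. Multipliers are listed for the unpreconditioned algorithms. The preconditioned algorithms are those given in [5].*

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\kappa$ is the condition number of $\mathbf A$. Bold letters denote actual vectors, and italic $r_k,p_k$ denote symbols. We write $\theta_k=(\alpha_{k-1},\beta_k)$. Exponents $C$ depend only on the variant and may change from line to line.

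## 2. Description of variants

### 2.1. Exact runs

Every positive coefficient sequence occurs in some exact run. Let $\mathbf J=\mathbf L\mathbf D\mathbf L^{\mathsf T}$, where $\mathbf D=\operatorname{diag}(1/\alpha_0,1/\alpha_1,\dots)$ and $\mathbf L$ is unit lower bidiagonal with subdiagonal $\sqrt{\beta_1},\sqrt{\beta_2},\dots$. Then $\mathbf J$ is tridiagonal, with diagonal entries $a_j$ (taking $\beta_0=0$) and off-diagonal entries $b_j=\sqrt{\beta_{j+1}}/\alpha_j$. Index coordinates from zero. CG for $\mathbf J$, with $\mathbf r_0$ the zeroth coordinate vector, has the given coefficients, and $\mathbf r_j$ is a multiple of the $j$th coordinate vector. We always take the order of $\mathbf J$ as large as needed.

In this run $\mathbf r_k=R_k(\mathbf J)\mathbf r_0$ and $\mathbf p_k=P_k(\mathbf J)\mathbf r_0$ for polynomials of degree $k$. They are coprime, since (1) can be run backwards to $R_0=1$. Consequently,
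$$\mathbf J^j\mathbf r_k,\ \mathbf J^j\mathbf p_k\quad(0\le j<k)\quad\text{are linearly independent.} \tag{3}$$

### 2.2. Programs

Let $\mathcal R_k$ be the ring of Laurent polynomials over $\mathbb Q$ in the components of $\theta_j$, $j\le k$, and let $\mathcal R=\bigcup_k\mathcal R_k$.

A *formal vector* is an $\mathcal R[z]$-combination of symbols $r_j,p_j$ that obey (1) with $z$ in place of $\mathbf A$. The matrix $T_{k+1}(z)$ taking $(r_k,p_k)$ to $(r_{k+1},p_{k+1})$ has determinant $\beta_{k+1}$, a unit. Hence $(r_k,p_k)$ is a basis for every $k$. A *formal scalar* is an $\mathcal R[z]$-combination of $r_k^2$, $r_kp_k$ and $p_k^2$.

To obtain the *value* $[q]_k$ of a formal object, write it in the basis $(r_k,p_k)$ and substitute the computed coefficients and vectors. Here $z$ becomes $\mathbf A$ and products become inner products. For example, $[zr_kp_k]_k=\langle\mathbf r_k,\mathbf A\mathbf p_k\rangle$.

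**Definition.** A *variant* consists of finitely many vector and scalar registers and a loop body taking step $k$ to step $k+1$, subject to three requirements.

1. The body is a finite list of instructions
$$\mathbf v\leftarrow c\mathbf v'+c'\mathbf v'',\qquad \mathbf v\leftarrow\mathbf A\mathbf v',\qquad t\leftarrow\langle\mathbf v',\mathbf v''\rangle,\qquad t\leftarrow ct'+c't'',$$
together with one division $\alpha_k\leftarrow t_1/t_2$ and a later division $\beta_{k+1}\leftarrow t_3/t_4$. Temporaries are allowed. The weights $c,c'\in\mathcal R$ involve only coefficients already computed.
2. Each register has a declared *meaning* at step $k$, a formal vector or scalar with coefficients in $\mathcal R_k[z]$ in the basis $(r_k,p_k)$. Two registers mean $r_k$ and $p_k$. Weights and meanings depend on $k$ only by a shift of indices.
3. For all large $k$, suppose that the registers hold the values of their meanings in an exact CG run. Then, in exact arithmetic, $t_1,\dots,t_4$ equal $\|\mathbf r_k\|^2$, $\langle\mathbf p_k,\mathbf A\mathbf p_k\rangle$, $\|\mathbf r_{k+1}\|^2$, $\|\mathbf r_k\|^2$, and the registers hold the values of their meanings at step $k+1$.

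The iterate $\mathbf x_k$ does not feed back and is omitted. Residual replacement, branching and square roots are excluded.

Preconditioning by $\mathbf M=\mathbf R^{\mathsf T}\mathbf R$ is included. Multiply residual-like vectors by $\mathbf R^{-\mathsf T}$ and direction-like vectors by $\mathbf R$. Then $\mathbf A$ becomes $\mathbf R^{-\mathsf T}\mathbf A\mathbf R^{-1}$, and applying $\mathbf M^{-1}$ becomes a copy instruction, which may commit an error.

### 2.3. Perturbed runs and the index

The *gap* of a register is its content minus the value of its meaning. Let $\Delta_k$ list the gaps of the vector registers other than $\mathbf r_k,\mathbf p_k$, and let $\tau_k$ list the scalar gaps. The formal scalars
$$\omega_{k,i}=r_kp_{k-i},\qquad \chi_{k,i}=zp_kp_{k-i}\qquad(i\ge1)$$
vanish in exact runs. Let $\zeta_k$ consist of $\tau_k$ and the values $[\omega_{k,i}]_k,[\chi_{k,i}]_k$ for $i\le L$. The constant $L$ is chosen in Section 3.2.

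Fix a sufficiently large starting step $k_0$, depending only on the variant, and put
$$G_k=(\beta_{k_0+1}\cdots\beta_k)^{-1/2},\qquad \rho_k=\frac{\|\mathbf r_{k_0}\|}{G_k},\qquad E_k=\max\left\{\frac{\|\Delta_k\|}{\rho_k},\frac{\|\zeta_k\|}{\rho_k^2}\right\}.$$
In exact arithmetic $\rho_k=\|\mathbf r_k\|$, so $G_k$ is the residual reduction.

Let $W_k$ be the largest of the norms of the vector registers and the square roots of the moduli of the scalar registers. An *$\epsilon$-run* starts at step $k_0$ with $E_{k_0}\le\epsilon$. In passing from step $k$ to step $k+1$, a vector instruction may err by $\epsilon W_k$, a scalar instruction by $\epsilon W_k^2$, and a division by a relative amount $\epsilon$.

For $K\ge2$, a run is *$K$-regular through step $k$* if the eigenvalues of $\mathbf A$ and the components of $\theta_1,\dots,\theta_k$ lie in $[1/K,K]$, and $\beta_{i+1}\cdots\beta_j\le K$ for $k_0\le i<j\le k$. Proposition 4 shows that, for suitable $K$, only a very small $\beta$ can end regularity.

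A regular floating point run with unit roundoff $u$, free of overflow and underflow, fits this model with $\epsilon=u(nK)^C$. For the start one can take $k_0$ steps of HS-CG and evaluate the meanings, since a fixed number of regular steps amplifies errors by at most $K^C$. With a preconditioner, $\epsilon$ also depends on $\kappa(\mathbf M)$ and on the accuracy with which $\mathbf M^{-1}$ is applied.

**Theorem 1.** *Every variant has an index $d\in\{0,1,2,\dots,\infty\}$, computable from its instructions and meanings, with the following properties.*

*(a) If $d<\infty$, there is $C$ such that the following holds. Suppose that an $\epsilon$-run is $K$-regular through step $k$ and*
$$\delta:=\epsilon\,(Kk)^C\,G_k^{\,d}\le1.$$
*Then $E_k\le\delta$, the conditions (2) hold for $k_0<j<k$, and $\frac12\le\|\mathbf r_k\|^2/\rho_k^2\le2$.*

*(b) For every real $d'$ with $0\le d'<d$ there are $K$, $c>0$ and $\gamma>1$ such that the following holds. For infinitely many $k$, and all $\epsilon>0$ small enough in terms of $k$, some $\epsilon$-run is $K$-regular through step $k$ and has*
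$$E_k\ge c\,\epsilon\,\gamma^k\,G_k^{\,d'}.$$

Thus the best exponent is always an integer or infinite. Part (b) concerns all stored quantities, including any that have no influence on the residuals.

## 3. Rounding error analysis

We first show that, given the computed coefficients, all gaps obey linear recurrences with Laurent coefficients. We then classify such recurrences.

Call step $k$ *controlled* if $E_k\le1$ and $\frac12\le\|\mathbf r_k\|^2/\rho_k^2\le2$. In Sections 3.1 and 3.2 we assume that step $k$ is controlled, that $\epsilon\le1$, and that the run is $K$-regular through step $k+1$. The notation $O(\cdot)$ hides a factor $K^C$.

The identity $zp_k^2=zr_kp_k+\beta_k\chi_{k,1}$ gives $\|\mathbf p_k\|_{\mathbf A}^2\le\|\mathbf r_k\|_{\mathbf A}\|\mathbf p_k\|_{\mathbf A}+K\rho_k^2$. Hence $\|\mathbf p_k\|=O(\rho_k)$, and so $W_k=O(\rho_k)$.

### 3.1. Vector gaps

List the vector registers with $\mathbf r_k,\mathbf p_k$ first, and let $\Phi_k(z)(r_k,p_k)^{\mathsf T}$ be the meanings of the others. The vector instructions compose to a matrix $F(z)$ over $\mathcal R_{k+1}[z]$. Requirement 3 and (3) give
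$$F\begin{pmatrix}I\\ \Phi_k\end{pmatrix}=\begin{pmatrix}I\\ \Phi_{k+1}\end{pmatrix}T_{k+1} \tag{4}$$
for all positive coefficients, and therefore identically. Partition $F$ conformally and put $U_{k+1}=F_{22}-\Phi_{k+1}F_{12}$. Applying (4) with the computed coefficients yields
$$\begin{pmatrix}\mathbf r_{k+1}\\ \mathbf p_{k+1}\end{pmatrix}=T_{k+1}(\mathbf A)\begin{pmatrix}\mathbf r_k\\ \mathbf p_k\end{pmatrix}+\mathbf f_{k+1},\qquad \mathbf f_{k+1}=F_{12}(\mathbf A)\Delta_k+O(\epsilon\rho_k), \tag{5}$$
$$\Delta_{k+1}=U_{k+1}(\mathbf A)\Delta_k+O(\epsilon\rho_k). \tag{6}$$
For particular variants, recurrences of this kind appear in [5, 7, 12].

### 3.2. Scalar gaps

Scalar formulas may rely on orthogonality, so there is no direct analogue of (4). We instead determine every identity on which they can rely. Call a formal scalar *null* if it vanishes in every exact run for all large $k$, its indices being shifted with $k$. Two examples are
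$$\phi_k=\alpha_kzp_k^2-r_k^2,\qquad \psi_k=\beta_{k+1}r_k^2-r_{k+1}^2.$$

**Lemma 2.** *Let $\mathcal R^{(0)}=\mathcal R_k$, $\mathcal R^{(1)}=\mathcal R_k[\alpha_k^{\pm1}]$ and $\mathcal R^{(2)}=\mathcal R_{k+1}$. Suppose that $q$ is null and has coefficients in $\mathcal R^{(s)}[z]$ in the basis $(r_k,p_k)$. Then $q$ is a computable $\mathcal R^{(s)}$-combination of the $\omega_{k,i}$, the $\chi_{k,i}$, and the first $s$ of $\phi_k,\psi_k$. The $\omega_{k,i}$ and $\chi_{k,i}$ are linearly independent, also after positive coefficients are substituted.*

*Proof.* The pair $(r_k,p_{k-1})$ is also a basis. Running (1) backwards gives $p_{k-i}=g_i(z)p_{k-1}$ plus a multiple of $r_k$, where $g_i$ has degree $i-1$ and its leading coefficient is a signed monomial. Therefore
$$\omega_{k,i}=g_i\,r_kp_{k-1}+(\cdots)r_k^2,\qquad \chi_{k,i}=\beta_kzg_i\,p_{k-1}^2+(\cdots)r_kp_{k-1}+(\cdots)r_k^2.$$
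This triangular form proves independence. Writing $\equiv$ for equality modulo these scalars, it also lets us reduce $q$ by elimination to
$$q\equiv h\,p_{k-1}^2+\sum_{j\ge0}h_jz^jr_k^2,\qquad h,h_j\in\mathcal R^{(s)}.$$
The right side is again null.

In the exact run for $\mathbf J$, the value of $z^jr_k^2$ is $\|\mathbf r_k\|^2(\mathbf J^j)_{kk}$. With $\theta_1,\dots,\theta_k$ fixed, the entries $a_k,b_k,a_{k+1},b_{k+1},\dots$ can be varied in an open set. The number $(\mathbf J^j)_{kk}$ depends only on the first $j$ of them and is strictly increasing in the $j$th. Elements of $\mathcal R^{(s)}$ depend only on the first $s$. Working down from the largest $j$, we obtain $h_j=0$ for $j>s$.

If only $h$ and $h_0$ remain, both vanish. Indeed,
$$\|\mathbf p_{k-1}\|^2/\|\mathbf r_k\|^2=(1+\beta_{k-1}+\dots+\beta_{k-1}\cdots\beta_1)/\beta_k$$
depends on $\beta_1$, which for large $k$ does not occur in $h$ or $h_0$. This proves the case $s=0$. That case gives
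$$r_kr_{k-1}\equiv0,\quad \beta_kr_{k-1}^2\equiv r_k^2,\quad \alpha_{k-1}zr_kr_{k-1}\equiv-r_k^2,\quad zp_k^2\equiv zr_k^2-\frac{\beta_k}{\alpha_{k-1}}r_k^2.$$
Since $zp_k=zr_k+(\beta_k/\alpha_{k-1})(r_{k-1}-r_k)$, it follows that
$$\phi_k\equiv\alpha_kzr_k^2+\cdots,\qquad \psi_k\equiv-\alpha_k^2z^2r_k^2+\cdots,$$
where the omitted terms are lower powers of $z$ times $r_k^2$. The leading coefficients are units. For $s=1,2$ we can therefore remove $h_s,\dots,h_1$ by subtracting multiples of these scalars, and what remains vanishes. ∎

Now execute the body on the declared meanings, treating $\alpha_k,\beta_{k+1}$ as indeterminates. Each scalar instruction produces a formal scalar $q$. Put $\Gamma_k=\rho_k\|\Delta_k\|+\epsilon\rho_k^2$. By induction over the instructions, the number actually computed is
$$[q]_k+(\text{a Laurent combination of the entries of }\tau_k)+O(\Gamma_k). \tag{7}$$
Only coefficients computed before that instruction enter (7). By (5), we also have $[q]_{k+1}=[q]_k+O(\Gamma_k)$ for each of the finitely many $q$ used below.

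Let $q_1,\dots,q_4$ correspond to $t_1,\dots,t_4$. Lemma 2 applies to

- $q_1-r_k^2$ and $q_2-zp_k^2$, with $s=0$;
- $q_3-r_{k+1}^2$ and $q_4-r_k^2$, with $s=1$;
- the final formal content of each scalar register minus its meaning at step $k+1$, with $s=2$.

Choose $L\ge2$ at least as large as every index $i$ in these expansions.

The first division gives $\alpha_kt_2-t_1=O(\epsilon\rho_k^2)$. By (7), $[\phi_k]_k$ is thus a Laurent combination of the entries of $\zeta_k$, up to $O(\Gamma_k)$. The second division then gives the same conclusion for $[\psi_k]_k$, and the third item gives it for $\tau_{k+1}$. In particular,
$$|[\phi_k]_k|+|[\psi_k]_k|=O\big((E_k+\epsilon)\rho_k^2\big). \tag{8}$$

The other entries of $\zeta_{k+1}$ obey CG analogues of the orthogonality recurrences in [19, 21]. Substitution in (1) gives
$$\begin{aligned}
\omega_{k+1,1}&=\beta_k\omega_{k,1}-\phi_k, & \omega_{k+1,i+1}&=\omega_{k,i}-\alpha_k\chi_{k,i},\\
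r_{k+1}r_k&=\alpha_k\beta_k\chi_{k,1}-\phi_k, & \alpha_k\chi_{k+1,1}&=r_{k+1}r_k+\psi_k+\beta_{k+1}\phi_k,
\end{aligned} \tag{9}$$
and, for $i\ge2$ and $j=k+1-i$,
$$\chi_{k+1,i}=\beta_{k+1}\chi_{k,i-1}+\frac{(1+\beta_{j+1})\omega_{k+1,i}-\omega_{k+1,i-1}-\beta_j\omega_{k+1,i+1}}{\alpha_j}. \tag{10}$$
The only index exceeding $L$ occurs in $\omega_{k+1,L+1}$, which (9) eliminates. The system therefore closes:
$$\zeta_{k+1}=S_{k+1}\zeta_k+O(\rho_k\|\Delta_k\|+\epsilon\rho_k^2), \tag{11}$$
where $S_{k+1}$ is a computable matrix over $\mathcal R_{k+1}$.

If the instructions commit no errors, then (6) has no remainder, whether or not the step is controlled. If also $\Delta_k=0$, the same is true of (11).

### 3.3. Rigidity of the error propagation

The growth of matrix products is often governed by periodic sequences; see [16]. Laurent dependence forces a much stronger conclusion. The triangularization in the third step below is a standard trace argument [20].

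Let $X_k=X(\theta_k,\dots,\theta_{k+w};z)$ be a square matrix whose entries are Laurent in the $\theta$'s and polynomial in $z$, over $\mathbb Q$. For a positive sequence of period $m$, call $X_m\cdots X_1$ the *period product* and put $B=\beta_1\cdots\beta_m$.

**Proposition 3.** *Exactly one of the following holds, and it is decidable which.*

*(Tame) There is a finite, possibly empty, list of multipliers $c\beta^e$, with $c\in\mathbb C$, $0<|c|\le1$ and $e\in\mathbb Z$, such that for every positive periodic sequence and every $z>0$ the nonzero eigenvalues of the period product are the numbers $c^mB^e$.*

*(Wild) For every real $t$, there are $z>0$ and a positive periodic sequence with $B<1$ whose period product has spectral radius greater than $B^t$.*

*In the tame case the exponents $e$ are computable. If $e_*\in\mathbb R$ is at most every $e$, then*
$$\|X_j\cdots X_{i+1}\|\le\big(K(j-i+1)\big)^C(\beta_{i+1}\cdots\beta_j)^{e_*} \tag{12}$$
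*whenever $K\ge2$, $0<z\le K$, the coefficients involved lie in $[1/K,K]$, and their products of consecutive $\beta$'s are at most $K$. Here $C$ depends only on $X$ and $e_*$.*

*Proof.* **Removing the window.** Let $D$ bound the moduli of the exponents in $X$. Let $H$ be the finite-dimensional space of complex vector-valued Laurent polynomials $f(y_1,\dots,y_w)$, where each $y_i$ is a pair of variables whose exponents have modulus at most $(w+1-i)D$. Fix an inner product on $H$. Define
$$(N(\theta;z)f)(y_1,\dots,y_w)=X(\theta,y_1,\dots,y_w;z)\,f(\theta,y_1,\dots,y_{w-1}).$$
This operator maps $H$ to itself. The evaluation $\mathrm{ev}_kf=f(\theta_k,\dots,\theta_{k+w-1})$ satisfies
$$\mathrm{ev}_{k+1}\,N(\theta_k;z)=X_k\,\mathrm{ev}_k,$$
and inclusion of the constants is a right inverse of $\mathrm{ev}_k$. Moreover, $N(\theta_{k+w-1};z)\cdots N(\theta_k;z)$ annihilates $\ker\mathrm{ev}_k$. Thus the period products of $N$ and $X$ have the same nonzero eigenvalues, with multiplicity. Since $\|\mathrm{ev}_k\|\le K^C$, it also suffices to prove (12) for $N$.

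Write $N(\theta;z)=\sum_\ell\theta^\ell N_\ell(z)$, a finite sum over *letters* $\ell\in\mathbb Z^2$. Call a nonempty word *pure* if it repeats a single letter $(0,e)$, and *mixed* otherwise.

**Traces.** Suppose that $X$ is not wild. For each fixed $B\in(0,1)$, the trace of the period product is then bounded. Substitute $\beta_m=B/(\beta_1\cdots\beta_{m-1})$. The trace becomes a Laurent polynomial in the remaining coefficients and $z$ that is bounded on the positive orthant, so it is constant. This holds for every $B\in(0,1)$, so the trace is a Laurent polynomial in $B$ alone. It also equals
$$\sum_{\ell_1,\dots,\ell_m}\theta_1^{\ell_1}\cdots\theta_m^{\ell_m}\operatorname{tr}\big(N_{\ell_m}(z)\cdots N_{\ell_1}(z)\big).$$
Comparing coefficients shows that every mixed word has trace zero, and that $\operatorname{tr}N_{(0,e)}(z)^m$ is independent of $z$. By Newton's identities, so is the characteristic polynomial of $N_{(0,e)}(z)$.

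**Triangularization.** Fix $z$. The mixed words span a two-sided ideal in the algebra generated by the $N_\ell(z)$. Every power of an element of this ideal has trace zero, so its elements are nilpotent. The ideal therefore lies in the radical and annihilates every composition factor of $H$.

On such a factor only letters $(0,e)$ act, and the product of two different letters is zero. These operators commute. The factor, being irreducible, is one-dimensional, and at most one letter acts on it nontrivially.

Choose an orthonormal basis adapted to a composition series. In it, all $N(\theta;z)$ are upper triangular, with diagonal entries $0$ or $c\beta^e$. Here $c$ runs through the nonzero eigenvalues of $N_{(0,e)}$, which do not depend on $z$. Since $X$ is not wild, there is $t$ with $|c|\beta^e\le\beta^t$ for all $\beta\in(0,1)$. Letting $\beta\to1$ gives $|c|\le1$, so $X$ is tame. Conversely, a tame matrix is clearly not wild.

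**The bound.** Let $h=\dim H$. The basis is orthonormal, so all entries are at most $K^C$, uniformly in $z$. An entry of a product of $j-i$ triangular matrices is a sum over at most $(j-i+2)^h$ monotone index paths. Each path has fewer than $h$ off-diagonal steps, each bounded by $K^C\beta^{e_*}$. It has at most $h$ diagonal stretches, each contributing zero or at most
$$\Big(\prod\beta\Big)^e\le K^{e-e_*}\Big(\prod\beta\Big)^{e_*}.$$
Multiplying these bounds and summing over paths proves (12).

**The decision.** We have shown that $X$ is tame exactly when all mixed words have trace zero and each $N_{(0,e)}$ has a characteristic polynomial independent of $z$, with roots in the closed unit disk. The condition on the polynomials is decidable by exact root location.

For the condition on traces, start with the span over $\mathbb Q(z)$ of the mixed words of length at most two. Repeatedly adjoin left and right multiples by letters. The span stabilizes within $h^2$ rounds and is then the span of all mixed words. It remains to check the trace on a basis. ∎

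After a shift of indices, Proposition 3 applies to $U$ and $S$. We set $d=\infty$ if either is wild. Otherwise we set
$$d=\max\Big(\{0\}\cup\{1-2e: c\beta^e\text{ a multiplier of }U\}\cup\{2-2e:c\beta^e\text{ a multiplier of }S\}\Big). \tag{13}$$
This number is computable. By (9) and (10), increasing $L$ only appends a triangular block with diagonal entries $0$ and $\beta_j\alpha_k/\alpha_j$. This adds the multiplier $\beta$ and leaves $d$ unchanged.

### 3.4. The upper bound

*Proof of Theorem 1(a).* Write $\lesssim$ for inequality up to a factor $(Kk)^{C'}$, with $C'$ depending only on the variant. Regularity gives $G_i\le\sqrt K\,G_j$ for $k_0\le i\le j\le k$.

Diagonalize $\mathbf A$ and apply (12), with $e_*=(1-d)/2$ for $U$ and $e_*=(2-d)/2$ for $S$. The index shift and the first $k_0$ coefficients cost only a power of $K$. We obtain
$$\|U_j(\mathbf A)\cdots U_{i+1}(\mathbf A)\|\lesssim(\rho_j/\rho_i)^{1-d},\qquad \|S_j\cdots S_{i+1}\|\lesssim(\rho_j/\rho_i)^{2-d}.$$

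For large $C$, the hypothesis $\delta\le1$ implies $\epsilon\le1$, so step $k_0$ is controlled. Suppose that steps $k_0,\dots,j-1$ are controlled, where $j\le k$. Solving (6) and then (11) gives
$$\|\Delta_j\|\lesssim\sum_{i=k_0}^j(\rho_j/\rho_i)^{1-d}\epsilon\rho_i\lesssim\epsilon\rho_jG_j^d,$$
$$\|\zeta_j\|\lesssim\sum_{i=k_0}^j(\rho_j/\rho_i)^{2-d}\epsilon\rho_i^2G_i^d\lesssim\epsilon\rho_j^2G_j^d.$$
By (5), (8) and the third identity in (9),
$$\frac{\|\mathbf f_j\|}{\rho_j}+\frac{\big|\|\mathbf r_j\|^2-\beta_j\|\mathbf r_{j-1}\|^2\big|+|\langle\mathbf r_j,\mathbf r_{j-1}\rangle|}{\rho_j^2}\lesssim\epsilon G_j^d. \tag{14}$$
Summing the estimates for the norms over the steps gives $\big|\|\mathbf r_j\|^2/\rho_j^2-1\big|\lesssim\epsilon G_k^d$. None of the implied exponents depends on $j$ or on $C$. For large $C$, therefore, step $j$ is controlled and $E_j\le\delta$. This completes the induction.

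Eliminating the search directions from (5) gives, for $k_0<j<k$,
$$\Big\|\mathbf A\mathbf r_j+\frac{1}{\alpha_j}\mathbf r_{j+1}-a_j\mathbf r_j+\frac{\beta_j}{\alpha_{j-1}}\mathbf r_{j-1}\Big\|\lesssim\epsilon G_k^d\|\mathbf r_j\|. \tag{15}$$
Divide by $\|\mathbf r_j\|$ and use (14) to replace $\beta_j$ in the last term by $\|\mathbf r_j\|^2/\|\mathbf r_{j-1}\|^2$. This gives the first condition in (2), after enlarging $C$. The second follows directly from (14). ∎

### 3.5. The lower bound

*Proof of Theorem 1(b).* There are $z>0$ and a positive sequence, of period $m$ with $B<1$, for which one of the following holds:

1. the period product of $U$ has spectral radius greater than $B^{(1-d')/2}$;
2. the period product of $S$ has spectral radius greater than $B^{(2-d')/2}$.

If $d=\infty$, this follows from wildness. Otherwise take a multiplier attaining (13), and constant coefficients with $\beta$ small.

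Let $\mathbf A=\mathbf J\oplus[z]$. Since $B<1$, the entries of $\mathbf L^{-1}$ decay geometrically away from the diagonal. So $\|\mathbf A\|$ and $\|\mathbf A^{-1}\|$ are bounded independently of the order of $\mathbf J$, and the exact run is $(K/2)$-regular for a fixed $K$. We perturb the registers at step $k_0$ and commit no later errors.

In case 1, add a multiple of the last coordinate vector to an auxiliary vector register. This is an eigenvector with eigenvalue $z$, so the gap evolves exactly by the matrices $U_k(z)$.

In case 2, any direction of $\zeta_{k_0}$ can be realized to first order with $\Delta_{k_0}=0$. To see this, note that the value of $fr^2+grp+hp^2$, as a function of $(\mathbf r,\mathbf p)$, has gradient
$$\big(2f(\mathbf A)\mathbf r+g(\mathbf A)\mathbf p,\ \ g(\mathbf A)\mathbf r+2h(\mathbf A)\mathbf p\big).$$
By (3) and Lemma 2, the gradients of the $\omega_{k_0,i}$ and $\chi_{k_0,i}$ are independent. We may thus prescribe their first-order changes by moving $(\mathbf r,\mathbf p)$ in the span of these gradients, which does not depend on the order of $\mathbf J$. Set the other vector registers to their meanings, and give the scalar registers the desired gaps. Then $\zeta_k$ evolves exactly by the matrices $S_k$.

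In either case the initial gap can be made $c_0\epsilon$ times any coordinate direction, up to terms of order $\epsilon^2$. Here $c_0>0$ is fixed and small enough that $E_{k_0}\le\epsilon$.

Take $k=k_0+lm$. As $\epsilon\to0$, the computed coefficients through step $k$ tend to the periodic ones, so the run is $K$-regular and $G_k\to B^{-l/2}$. Let $\lambda$ be the spectral radius in question. The $l$th power of the period product has a column of norm at least a fixed multiple of $\lambda^l$. Choosing that direction gives $E_k\ge c\epsilon\lambda^lB^{-l/2}$ in case 1 and $E_k\ge c\epsilon\lambda^lB^{-l}$ in case 2. The strict inequality for $\lambda$ now gives the claim. ∎

### 3.6. Convergence and attainable accuracy

Regularity is a hypothesis on computed numbers, but most of it maintains itself.

**Proposition 4.** *Suppose that $d<\infty$ and the spectrum of $\mathbf A$ lies in $[4/\sqrt K,\sqrt K/4]$. Under the hypotheses of Theorem 1(a), with $C$ large enough,*
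$$\|\mathbf r_{j+1}\|_{\mathbf A^{-1}}^2\le\Big(1-\frac1{2\kappa}\Big)\|\mathbf r_j\|_{\mathbf A^{-1}}^2\qquad(k_0\le j<k),$$
*and the run is $K$-regular through step $k+1$ unless $\beta_{k+1}<1/K$.*

*Proof.* Let $o$ denote quantities of modulus $\lesssim\epsilon G_k^d$. By enlarging $C$ we can make them smaller than any fixed power of $1/K$. For $j\le k$, the bounds on $\omega_{j,1}$ and $\chi_{j,1}$ give
$$\langle\mathbf r_j,\mathbf p_j\rangle=(1+o)\|\mathbf r_j\|^2,\qquad \|\mathbf p_j\|_{\mathbf A}^2=\langle\mathbf r_j,\mathbf A\mathbf p_j\rangle+o\|\mathbf r_j\|^2.$$
By Cauchy–Schwarz, $\|\mathbf p_j\|_{\mathbf A}^2/\|\mathbf r_j\|^2$ lies between $\lambda_{\min}$ and $\lambda_{\max}$, up to factors $1+o$.

The estimate (7) for $t_1,t_2$ involves no new coefficient. Hence $\alpha_j=(1+o)\|\mathbf r_j\|^2/\|\mathbf p_j\|_{\mathbf A}^2\in[1/K,K]$, also for $j=k$. For $\mathbf r'=\mathbf r_j-\alpha_j\mathbf A\mathbf p_j$ it follows that
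$$\|\mathbf r'\|_{\mathbf A^{-1}}^2=\|\mathbf r_j\|_{\mathbf A^{-1}}^2-(1+o)\alpha_j\|\mathbf r_j\|^2.$$
Together with (14), this proves the contraction.

Now take $j=k$. Monotonicity gives $\|\mathbf r'\|^2\le\kappa\|\mathbf r_i\|^2$ for $k_0\le i\le k$. The estimates for $t_3,t_4$ do not involve $\beta_{k+1}$, so $\beta_{k+1}=\|\mathbf r'\|^2/\|\mathbf r_k\|^2+o$. Therefore $\beta_{i+1}\cdots\beta_{k+1}\le\kappa+o\le K$. ∎

Apart from errors in updating $\mathbf x_j$, the residual gap $\mathbf b-\mathbf A\mathbf x_j-\mathbf r_j$ changes by at most $\|\mathbf f_j\|$ at step $j$. By (14) these changes total $\lesssim\epsilon\|\mathbf r_{k_0}\|G_k^{\max(d-1,0)}$. For $1\le d<\infty$, the guarantees thus extend to a relative residual of about $\epsilon^{1/d}$, up to polynomial factors, unless some $\beta$ first falls below $1/K$.

## 4. Indices of specific variants

We use the notation of [5]. The registers $\mathbf s,\mathbf w,\mathbf u$ mean $zp,zr,z^2p$. The scalars $\nu,\mu,\sigma,\gamma,\eta$ stand for $\langle\mathbf r,\mathbf r\rangle$, $\langle\mathbf p,\mathbf s\rangle$, $\langle\mathbf r,\mathbf s\rangle$, $\langle\mathbf s,\mathbf s\rangle$, $\langle\mathbf r,\mathbf w\rangle$. Every variant below sets $\alpha_k=\nu_k/\mu_k$ and $\mathbf r_{k+1}=\mathbf r_k-\alpha_k\mathbf s_k$.

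To find multipliers we drop the remainders in (6) and (11). A gap that is reset by direct computation contributes none. An invertible Laurent change of gap coordinates leaves the multipliers unchanged.

### 4.1. Vector multipliers

Put $\Delta^s=\mathbf s-\mathbf A\mathbf p$, $\Delta^w=\mathbf w-\mathbf A\mathbf r$ and $\Delta^u=\mathbf u-\mathbf A\mathbf s$.

- HS-CG, M-CG and PR-CG compute $\mathbf s$ directly and have no vector multipliers.
- CG-CG computes $\mathbf w$ directly and sets $\mathbf s_{k+1}=\mathbf w_{k+1}+\beta_{k+1}\mathbf s_k$. Thus $\Delta^s_{k+1}=\beta_{k+1}\Delta^s_k$.
- GV-CG updates $\mathbf s$ in the same way, but sets $\mathbf w_{k+1}=\mathbf w_k-\alpha_k\mathbf u_k$ and $\mathbf u_{k+1}=\mathbf A\mathbf w_{k+1}+\beta_{k+1}\mathbf u_k$. Thus
$$\Delta^u_{k+1}=\beta_{k+1}\Delta^u_k,\qquad \Delta^w_{k+1}=\Delta^w_k-\alpha_k\Delta^u_k,\qquad \Delta^s_{k+1}=\Delta^w_{k+1}+\beta_{k+1}\Delta^s_k.$$
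The multipliers are $\beta,1,\beta$.
- Pipe-PR-CG and pipe-M-CG set $\mathbf s_{k+1}=\mathbf w_k-\alpha_k\mathbf u_k+\beta_{k+1}\mathbf s_k$ and compute $\mathbf w,\mathbf u$ directly. Only the multiplier $\beta$ of $\Delta^s$ remains.

### 4.2. Scalar multipliers

In all our examples $L=2$ suffices. Write $\chi_k=\chi_{k,1}$, and replace the coordinate $\omega_{k,2}$ by $g_k=r_kr_{k-1}/\alpha_{k-1}=(\omega_{k,1}-\beta_{k-1}\omega_{k,2})/\alpha_{k-1}$. Omitting value brackets, (9) becomes
$$g_{k+1}=\beta_k\chi_k-\phi_k/\alpha_k,\qquad \chi_{k+1}=g_{k+1}+(\psi_k+\beta_{k+1}\phi_k)/\alpha_k. \tag{16}$$
The coordinates $\omega_{k,1}$ and $\chi_{k,2}$ do not feed back into (16), and each contributes the multiplier $\beta$.

- HS-CG has $\phi_k=\psi_k=0$. So do PR-CG and pipe-PR-CG, whose predictor $t_3=\nu_k-2\alpha_k\sigma_k+\alpha_k^2\gamma_k$ is formally equal to $r_{k+1}^2$. Hence $\chi_{k+1}=\beta_k\chi_k$.
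- M-CG and pipe-M-CG use $t_3=-\nu_k+\alpha_k^2\gamma_k$, which is formally $r_{k+1}^2-2r_{k+1}r_k$. Then $\phi_k=0$ and $\psi_k=-2\alpha_kg_{k+1}$, so $\chi_{k+1}=-\beta_k\chi_k$.
- CG-CG and GV-CG use $\mu_k=\eta_k-\beta_k\nu_k/\alpha_{k-1}$, which is formally $zp_k^2-\beta_k(\chi_k+g_k)$. Then $\phi_k=\alpha_k\beta_k(\chi_k+g_k)$ and $\psi_k=0$, so
$$g_{k+1}=-\beta_kg_k,\qquad \chi_{k+1}=\beta_k\beta_{k+1}\chi_k+\beta_k(\beta_{k+1}-1)g_k.$$
The multipliers are $-\beta$ and $\beta^2$.
- If PR-CG keeps its predictor as $\nu_{k+1}$, the gap obeys $\tau_{k+1}=\tau_k$, and $\phi_k,\psi_k$ are multiples of $\tau_k$. The new multiplier $1$ gives $d=2$. This agrees with the breakdown near $\sqrt\epsilon$ reported in [5].

### 4.3. Recomputation can destroy stability

Keep the vector recurrences of CG-CG, but use the identity $\mu_k=\eta_k-\beta_k^2\mu_{k-1}$, as in [8]. Formally its right side is $zp_k^2-2\beta_k\chi_k$.

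If $\mu_k$ is updated recursively, its gap obeys $\tau_{k+1}=-2\beta_{k+1}\chi_{k+1}-\beta_{k+1}^2\tau_k$, with $\phi_k=-\alpha_k\tau_k$ and $\psi_k=0$. For $h_k=\beta_k\chi_k+\tau_k$, (16) gives
$$h_{k+1}=-\beta_{k+1}h_k,\qquad \tau_{k+1}=\beta_{k+1}^2\tau_k-2\beta_{k+1}h_k.$$
The index is zero.

Now use the identity only as a predictor, and recompute $\mu_{k-1}=\langle\mathbf p_{k-1},\mathbf s_{k-1}\rangle$ along with the other inner products. Then $\phi_k=2\alpha_k\beta_k\chi_k$, and
$$\chi_{k+1}=\beta_k(2\beta_{k+1}-1)\chi_k.$$
The eigenvalue $\beta(2\beta-1)$ at period one is not a monomial, so the index is infinite. For example, let $\beta_k$ alternate between $4$ and $1/5$. To first order, $|\chi_k|/\|\mathbf r_k\|^2$ then grows by a factor $4.2$ every two steps, while $\|\mathbf r_k\|^2$ is multiplied by $0.8$.

### 4.4. Preconditioned variants

The preconditioned algorithms in [5] carry vectors $\tilde{\mathbf v}$ representing $\mathbf M^{-1}\mathbf v$. The scalar systems are unchanged. The recurrences of Section 4.1 hold with $\Delta^w=\mathbf w-\mathbf A\tilde{\mathbf r}$ and $\Delta^u=\mathbf u-\mathbf A\tilde{\mathbf s}$.

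Each tilde vector is either computed directly or updated like its partner. The new gaps $\tilde{\mathbf v}-\mathbf M^{-1}\mathbf v$ therefore form a triangular system with diagonal entries $0$, $\beta$ or $1$. HS-CG and CG-CG compute $\tilde{\mathbf r}$ directly. The other five algorithms set $\tilde{\mathbf r}_{k+1}=\tilde{\mathbf r}_k-\alpha_k\tilde{\mathbf s}_k$, which produces the multiplier $1$. This completes Table 1.

It also identifies the remedy, which is to recompute $\tilde{\mathbf r}$ as well.

> **Algorithm 1** (one iteration of a preconditioned pipelined variant of index zero).
>
> 1. $\alpha\leftarrow\nu/\mu$, $\ \beta\leftarrow(\nu-2\alpha\sigma+\alpha^2\gamma)/\nu$.
> 2. $\mathbf x\leftarrow\mathbf x+\alpha\mathbf p$, $\ \mathbf r\leftarrow\mathbf r-\alpha\mathbf s$, $\ \tilde{\mathbf r}'\leftarrow\tilde{\mathbf r}-\alpha\tilde{\mathbf s}$, $\ \mathbf p\leftarrow\tilde{\mathbf r}'+\beta\mathbf p$.
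> 3. $\mathbf s\leftarrow\mathbf w-\alpha\mathbf u+\beta\mathbf s$, $\ \tilde{\mathbf s}\leftarrow\tilde{\mathbf w}-\alpha\tilde{\mathbf u}+\beta\tilde{\mathbf s}$.
> 4. $[\mathbf w,\mathbf u]\leftarrow\mathbf A[\tilde{\mathbf r}',\tilde{\mathbf s}]$, then $[\tilde{\mathbf w},\tilde{\mathbf u},\tilde{\mathbf r}]\leftarrow\mathbf M^{-1}[\mathbf w,\mathbf u,\mathbf r]$.
> 5. Concurrently with line 4: $\nu\leftarrow\langle\tilde{\mathbf r}',\mathbf r\rangle$, $\ \mu\leftarrow\langle\mathbf p,\mathbf s\rangle$, $\ \sigma\leftarrow\langle\tilde{\mathbf r}',\mathbf s\rangle$, $\ \gamma\leftarrow\langle\tilde{\mathbf s},\mathbf s\rangle$.

Here $\Delta^u$ and the gaps of $\tilde{\mathbf r},\tilde{\mathbf w},\tilde{\mathbf u}$ are reset. The remaining gaps, in the order $\tilde{\mathbf s}-\mathbf M^{-1}\mathbf s$, $\Delta^w$, $\Delta^s$, obey a triangular system with diagonal $\beta,0,\beta$. The scalar system is that of PR-CG, so the index is zero. The cost over pipe-PR-CG is one more vector in the block passed to $\mathbf M^{-1}$.

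## 5. The cost of pipelining

Call a variant *pipelined* if its body, up to cyclic rotation, has two phases. The first consists of linear updates and divisions. The second consists of matrix-vector products and inner products whose arguments are all available when that phase begins. We call one pass through both phases a *round*.

GV-CG is pipelined with one product and has index one. Pipe-PR-CG is pipelined with two products and has index zero. We show that the second product cannot be avoided. As in the analysis of $s$-step methods [3], errors are amplified by a change of basis. In a pipelined variant, each basis vector must be formed before the next diagonal entry of $\mathbf J$ is known.

**Theorem 5.** *Every pipelined variant with one matrix-vector product per iteration has index at least one. More precisely, there is $c>0$ such that, for all large $j$ and all $\epsilon>0$ small enough in terms of $j$, some $\epsilon$-run is $2000$-regular through step $j+1$ and makes the left side of (15) at least $c\,\epsilon\,4^j\|\mathbf r_j\|$.*

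*Proof.* In an exact run, identify each vector with the polynomial that produces it from $\mathbf r_0$. Every formal vector is a finite $\mathcal R$-combination of the $p_i$. For algebraically independent coefficients, its degree is the largest $i$ that occurs, and for other coefficients it is no larger.

The argument of the product is not formally zero, since otherwise degrees could not grow. By shift invariance its generic degree increases by one per round. Label the rounds by this degree $m$, and call the argument $Y_m$.

Every vector is a linear combination of the starting vectors and earlier products. For large $m$, the arguments of the inner products in round $m$ therefore have degree at most $m$. All scalars used to form $Y_{m+1}$ are then determined by the starting state and the moments $\langle\mathbf r_0,\mathbf J^i\mathbf r_0\rangle$ with $i\le2m$. These do not involve $a_m$. Fix a large $m_0$. We conclude that
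$$Y_{m_0},\dots,Y_{m+1}\ \text{ do not depend on }a_m\qquad(m\ge m_0). \tag{17}$$

Choose numbers $b_i\in(\frac18,\frac14)$. For each $a_i$ choose two candidates, one in $(\frac32,2)$ and one in $(4,\frac92)$. Take all these numbers algebraically independent, so that $\deg Y_m=m$ for every selection. Every resulting $\mathbf J$ has spectrum in $[1,5]$, so $\alpha_i\in[\frac15,1]$ and $\beta_i\in[\frac1{1600},\frac1{16}]$.

Define a linear functional $\xi$ on polynomials by requiring that it vanish in degrees below $m_0$, that $\xi(Y_{m_0})=1$, and that $\xi(Y_m)=0$ for $m>m_0$. Let $\pi_m$ be the monic multiple of $R_m$. Then $\xi(\pi_{m_0})\ne0$, and the three-term recurrence gives
$$\xi(\pi_{m+1})=\xi(z\pi_m-b_{m-1}^2\pi_{m-1})-a_m\,\xi(\pi_m).$$
By (17), neither value of $\xi$ on the right depends on $a_m$. The two candidates differ by more than two, so one of them gives $|\xi(\pi_{m+1})|\ge|\xi(\pi_m)|$. Select $a_m$ arbitrarily for $m<m_0$, and successively in this way for $m\ge m_0$.

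Now start from the exact state, add one admissible error $\epsilon\mathbf v$, with $\mathbf v\ne0$ fixed, to the product in round $m_0$, and commit no other error. Mark with a hat the polynomials and the functional formed from the perturbed coefficients. Over any fixed number of rounds they converge to the unperturbed ones as $\epsilon\to0$.

Define a linear map $\Lambda$ from polynomials to vectors as follows. In degrees at most $m_0$, put $\Lambda(q)=q(\mathbf J)\mathbf r_0$. For $m\ge m_0$, let $\Lambda(z\hat Y_m)$ be the product computed in round $m$. By linearity, every computed vector is $\Lambda$ of its polynomial. In particular, (4) gives $\mathbf r_j=\Lambda(\hat R_j)$. Checking on low degrees and on each $\hat Y_m$, we find
$$\Lambda(zq)-\mathbf J\Lambda(q)=\epsilon\,\hat\xi(q)\,\mathbf v.$$
For $q=\hat R_j$, the norm of this vector is the left side of (15). Divided by $\epsilon\|\mathbf r_j\|$, it tends as $\epsilon\to0$ to
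$$\frac{|\xi(\pi_j)|\,\|\mathbf v\|}{\|\pi_j(\mathbf J)\mathbf r_0\|}=\frac{|\xi(\pi_j)|\,\|\mathbf v\|}{b_0\cdots b_{j-1}}\ge|\xi(\pi_{m_0})|\,\|\mathbf v\|\,4^j.$$
This proves the estimate. If the index were zero, (15) would bound the same ratio by a polynomial in $j$, a contradiction. ∎

## 6. Future work

The index ignores the polynomial factor in Theorem 1, whose degree we have not tracked. This factor matters at double precision. Preconditioned GV-CG and PR-CG have the same index but very different accuracies in the experiments of [5]. The off-diagonal entries of the triangular form may yield a finer invariant. We have also not tested Algorithm 1 numerically.

Our lower bounds concern the worst-case amplification of small perturbations. They do not establish stagnation of the true error at a given precision, and proving this would be a useful complement.

Finally, it would be desirable to cover $s$-step methods and residual replacement. Appendix A shows that some restriction on the weights must remain.

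## 7. Conclusion

For the CG variants defined here, the worst-case growth of errors in regular runs is described by one computable index. The index is finite exactly when all multipliers are monomials $c\beta^e$ with $|c|\le1$, and it is zero exactly when, in addition, every $e$ is at least one. Variants in this class can therefore be checked automatically, as Chen and Carson proposed. Two matrix-vector products per iteration are necessary and sufficient for a pipelined variant in the class to have index zero.

## Appendix A. A note on more general weights

If weights may also have the denominator $1+\alpha_k$, it becomes undecidable whether Theorem 1(a) holds for some finite $d$. We use three facts about the joint spectral radius $\hat\rho$ of a pair of rational matrices $Q_1,Q_2$:

- whether $\hat\rho\le1$ is undecidable [2];
- if $\hat\rho\le1$, products grow at most polynomially in their length [15];
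- if $\hat\rho>1$, some product has spectral radius greater than one [1].

Append to HS-CG a column $\tau$ of scalar registers with meaning zero, updated by
$$\tau\leftarrow\beta_{k+1}\frac{Q_1+\alpha_kQ_2}{1+\alpha_k}\,\tau.$$
If $\hat\rho\le1$, products of these convex combinations grow at most polynomially, and Section 3.4 applies with $d=0$. If $\hat\rho>1$, approximate a product of spectral radius greater than one by taking each $\alpha_k$ in a period very small or very large. With $\beta$ close to one, the wild alternative holds, and Section 3.5 excludes every finite $d$. A decision procedure would therefore decide whether $\hat\rho\le1$.
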